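# A SHORT PROOF OF THE ORACLE PROPERTY OF SMOOTHING QUANTILE REGRESSION WITH ELASTIC NET PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main statistical theorem of Chen, Kong and Xu says that smoothing quantile regression with elastic net penalty (SQEN) discards all noise covariates and attains the error bound of the oracle estimator. Its proof rests on two uniform bounds for empirical processes. We give a short proof that needs neither. Apart from a few coordinates, the centered score *at the fitted coefficients* is exactly a conditional expectation of independent uniform variables, so Jensen's inequality controls it. The argument also removes the hypothesis $\gamma_ns^{3/2}\kappa_n^2(\log_2n)^2=o(n\lambda_1^2)$. The printed theorem needs correction: it omits two restrictions that its proof uses, and it overstates the probability for large $s$. We prove the corrected theorem and show by examples that these corrections cannot be avoided.

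**Key words:** *high-dimensional, smoothing quantile, elastic net penalty, oracle property, conditional expectation*

**Mathematics Subject Classification:** *62J07, 62J05, 62F12, 60E15*

## 1 Introduction

Quantile regression, due to Koenker and Bassett [9], needs no moment assumption on the errors. Its penalized versions are therefore natural tools for selecting variables from heavy-tailed high-dimensional data. To show that such a method discards the noise covariates, one must bound the score at an estimator computed from the same data. The terms of this score are dependent, and the usual remedy is to bound it uniformly over a neighborhood of the true coefficients.

Much of the literature follows this route. Belloni and Chernozhukov [2] obtained rates and sparsity bounds under the $l_1$-penalty. Wang et al. [12] and Fan et al. [6] treated folded concave penalties, and Tan et al. [10] studied convolution smoothing. Fan et al. [5] considered the oracle property under a weighted $l_1$-penalty. Chen et al. [4] adapted their argument to SQEN, which combines the quantile Huber loss [1] with the elastic net [14]. The proofs in [4, 5], which are the closest to our subject, have two stages. The first localizes the oracle estimator by symmetrization, contraction and concentration for the loss process. The second bounds the score process by entropy estimates and chaining [3, Corollary 14.4]. Chaining can be replaced by a grid, monotone bracketing and a Bernstein-type inequality, as in Wu [13], but one still has to control the oscillation of a process.

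In this paper we prove the main theorem of [4], Theorem 3.2 there, in corrected form, by working at the estimator itself. We start from a fact that goes back to [9]: a response can be moved on its own side of the fit without changing the fit. Averaging over such moves turns the centered score into a conditional expectation. One sub-Gaussian bound then gives both the localization and the exclusion of the noise covariates. It remains only to count the residuals on the quadratic part of the loss.

Several ideas are borrowed. The final optimality check is the primal-dual witness argument, see [11]. The dependence of the dual solution on a single response is also exploited by Gibbs et al. [7]. Our conditioning is related to coarsening at random [8] and to the classical description of a sample given one of its order statistics. To our knowledge, the identity in Proposition 2.1 and its use for variable selection are new.

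Section 2 recalls the model and proves this identity. Section 3 states the theorem, compares it with the printed version and proves it. Section 4 gives the counterexamples to the printed version, and Section 5 concludes.

## 2 Elastic-Net Penalized Smoothing Quantile Regression

This section fixes the notation and proves the identity on which the paper rests. Let

$$\mathbf y=X\boldsymbol\beta^*+\boldsymbol\varepsilon ,$$

where $X=(x_{ij})$ is a deterministic $n\times p$ matrix with $p\ge n$. Its rows are $\mathbf x_i^{\mathrm T}$, and its columns $\mathbf X_j$ satisfy $\|\mathbf X_j\|_2=\sqrt n$. Hence $\|\mathbf X_j\|_1\le n$ and $\kappa_n:=\max_{i,j}|x_{ij}|\ge1$. The errors $\varepsilon_i$ are independent, with densities $f_i$ and distribution functions $F_i$ such that $F_i(0)=\tau\in(0,1)$. We write $\boldsymbol\beta^*=(\boldsymbol\beta_1^*,\mathbf 0)$ with $\boldsymbol\beta_1^*\in\mathbb R^s$, $s\ge1$, and split $X=(S,Q)$ accordingly. The rows of $S$ are $\mathbf S_i^{\mathrm T}$.

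For $\delta>0$, the quantile Huber loss $\rho_\tau(\cdot,\delta)$ is the convex function that vanishes at $0$ and has derivative

$$\psi(x)=\min\{\tau,\max\{\tau-1,x/\delta\}\}.$$

For $\lambda_1,\lambda_2>0$, the SQEN estimator $\widehat{\boldsymbol\beta}=(\widehat{\boldsymbol\beta}_1,\widehat{\boldsymbol\beta}_2)$ is the unique minimizer of

$$\Phi_\tau(\boldsymbol\beta,\delta)=\sum_{i=1}^n\rho_\tau(y_i-\mathbf x_i^{\mathrm T}\boldsymbol\beta,\delta)+n\lambda_1\|\boldsymbol\beta\|_1+n\lambda_2\|\boldsymbol\beta\|_2^2 .$$

The oracle estimator $(\boldsymbol\beta_1^0,\mathbf 0)$ is the minimizer subject to $\boldsymbol\beta_2=\mathbf 0$.

Fix a nonempty compact convex set $B\subset\mathbb R^s$. Let $\widehat{\mathbf u}$ minimize $\Phi_\tau((\boldsymbol\beta_1^*+\mathbf u,\mathbf 0),\delta)$ over $\mathbf u\in B$. It is unique, and hence continuous in $\boldsymbol\varepsilon$. Define the score vector $\mathbf g$ and the penalty $R$ by

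$$g_i=\psi(\varepsilon_i-\mathbf S_i^{\mathrm T}\widehat{\mathbf u}),\qquad R(\mathbf u)=\lambda_1\|\boldsymbol\beta_1^*+\mathbf u\|_1+\lambda_2\|\boldsymbol\beta_1^*+\mathbf u\|_2^2 .$$

By convexity, $\widehat{\mathbf u}$ is characterized among the points of $B$ by the first order condition

$$\tfrac1n\,\mathbf g^{\mathrm T}S(\mathbf u-\widehat{\mathbf u})\le R(\mathbf u)-R(\widehat{\mathbf u})\quad\text{for all }\mathbf u\in B. \tag{2.1}$$

Let $A=\{i:\tau-1<g_i<\tau\}$ index the residuals on the quadratic part of the loss. Thus $\varepsilon_i=\mathbf S_i^{\mathrm T}\widehat{\mathbf u}+\delta g_i$ for $i\in A$. The variables $V_i=2F_i(\varepsilon_i)-1$ are independent and uniform on $[-1,1]$. We define the centered score $\mathbf z$ by

$$z_i=\begin{cases}g_i-\tau+F_i(\mathbf S_i^{\mathrm T}\widehat{\mathbf u}+\delta g_i),& i\notin A,\\ V_i,& i\in A.\end{cases} \tag{2.2}$$

**Proposition 2.1.** *We have $\mathbb E[\mathbf V\mid\mathbf z]=\mathbf z$. Consequently,*

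$$\mathbb E\exp(\mathbf w^{\mathrm T}\mathbf z)\le\exp(\|\mathbf w\|_2^2/6)\quad\text{for all }\mathbf w\in\mathbb R^n. \tag{2.3}$$

*Proof.* Fix all errors except $\varepsilon_i$. Suppose that $g_i=\tau$ for some value of $\varepsilon_i$, that is, $\varepsilon_i\ge b:=\mathbf S_i^{\mathrm T}\widehat{\mathbf u}+\tau\delta$. Moving $\varepsilon_i$ within $[b,\infty)$ does not change the score at the point $\widehat{\mathbf u}$, so (2.1) still holds. Therefore $\widehat{\mathbf u}$, $\mathbf g$ and $\mathbf z$ are constant on this half-line. Any two such half-lines meet, so they have the same $\widehat{\mathbf u}$ and coincide.

Thus $\{g_i=\tau\}$ is a half-line $[b,\infty)$ on which $\mathbf z$ is constant and $z_i=F_i(b)$. Likewise, $\{g_i=\tau-1\}$ is a half-line $(-\infty,a]$ on which $\mathbf z$ is constant and $z_i=F_i(a)-1$. These two values are the averages of $V_i$ over the two half-lines, because

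$$\int_b^\infty(2F_i-1)\,\mathrm dF_i=F_i(b)\,(1-F_i(b)),\qquad\int_{-\infty}^a(2F_i-1)\,\mathrm dF_i=(F_i(a)-1)\,F_i(a).$$

Between the half-lines, $z_i=V_i$. Integrating first over $\varepsilon_i$, we get $\mathbb E[(V_i-z_i)G(\mathbf z)]=0$ for every bounded Borel function $G$. This is the first claim. Jensen's inequality now gives

$$\mathbb Ee^{\mathbf w^{\mathrm T}\mathbf z}\le\mathbb Ee^{\mathbf w^{\mathrm T}\mathbf V}=\prod_{i=1}^n\frac{\sinh w_i}{w_i}\le e^{\|\mathbf w\|_2^2/6}.\qquad\square$$

The bound (2.3) does not depend on $s$, $B$, $\delta$ or the design.

## 3 Statistical Property

We now derive the oracle property. Limits are taken as $n\to\infty$, and the model and the tuning parameters may depend on $n$. Put $H=\operatorname{diag}(f_1(0),\dots,f_n(0))$, $\Sigma=\frac1nS^{\mathrm T}HS$ and

$$\gamma_n=C_1\Big(\sqrt{s(\log n)/n}+\sqrt s\,\lambda_1+2\lambda_2\|\boldsymbol\beta_1^*\|_2\Big).$$

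We need only the following parts of Conditions 3.1–3.3 of [4].

**Condition 3.1.** There are positive constants $c_1,c_2,f_l,f_u$ such that, for all $i$ and $|x|\le c_1$,

$$f_l\le f_i(x)\le f_u,\qquad|F_i(x)-F_i(0)-xf_i(0)|\le c_2x^2 .$$

**Condition 3.2.** The eigenvalues of $\Sigma$ are bounded below by a constant $\lambda_l>0$.

**Condition 3.3.** $\|\frac1nQ^{\mathrm T}HS\|_{2,\infty}<\lambda_1/(2\gamma_n)$, where $\|M\|_{2,\infty}=\sup_{\mathbf x\ne\mathbf 0}\|M\mathbf x\|_\infty/\|\mathbf x\|_2$.

**Theorem 3.1.** *Let Conditions 3.1–3.3 hold with a constant $C_1\ge2/\lambda_l$. Assume that, for some constant $c>0$,*

$$\lambda_1>2\sqrt{(1+c)(\log p)/n},\qquad\kappa_n\gamma_n^2=o(\lambda_1),\qquad\delta=o(\lambda_1). \tag{3.1}$$

*Put $c'=c/(4+4c)$. Then for all large $n$, with probability at least $1-3e^{-c'n\lambda_1^2}\ge1-3p^{-c}$, the global minimizer $\widehat{\boldsymbol\beta}$ of $\Phi_\tau(\cdot,\delta)$ satisfies*

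(1) $\widehat{\boldsymbol\beta}_2=\mathbf 0$ *and* $\widehat{\boldsymbol\beta}_1=\boldsymbol\beta_1^0$,

(2) $\|\boldsymbol\beta_1^0-\boldsymbol\beta_1^*\|_2\le\gamma_n$.

This is Theorem 3.2 of [4] with the following changes.

(a) *One hypothesis is removed.* We do not assume $\gamma_ns^{3/2}\kappa_n^2(\log_2n)^2=o(n\lambda_1^2)$. For bounded $\kappa_n$, polynomial $p$, small $\lambda_2$ and $\lambda_1\asymp\sqrt{(\log p)/n}$, the admissible sparsity grows from $n^{1/4}$ to $n^{1/2}$, up to logarithms.

(b) *Two hypotheses used in the proof in [4] are made explicit.* That proof needs $\delta$ to be sufficiently small, through Theorem 3.1 there. It also uses $\kappa_n\gamma_n^2=o(\lambda_1)$ at (3.28), a condition printed as $\kappa_n^2\gamma_n=o(\lambda_1)$ in Lemma 3.3 there. Under the printed hypotheses, which include $\lambda_1s\kappa_n\to0$, this only asks that $\kappa_n\lambda_2^2\|\boldsymbol\beta_1^*\|_2^2=o(\lambda_1)$. The theorem is false if either restriction is dropped (Example 4.1).

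(c) *The probability is corrected.* Our bound gives the printed $1-O(n^{-cs})$, after decreasing $c$, whenever $s\log n=O(n\lambda_1^2)$. Outside this range the printed bound is false in general (Example 4.2). Conclusion (2) by itself always has the printed probability (Remark 3.3).

(d) *The constant is specified.* The constant $C_1$ is left implicit in [4]. The printed theorem also doubles the first term of $\gamma_n$, which only weakens (2).

For the proof we apply Section 2 to the ellipsoid $B=\{\mathbf u:\mathbf u^{\mathrm T}\Sigma\mathbf u\le\lambda_l\gamma_n^2\}$. Since $\gamma_n\ge C_1\sqrt s\lambda_1$, assumption (3.1) implies $\sqrt s\kappa_n\gamma_n\to0$ and $s\kappa_n\lambda_1\to0$. Conditions 3.1 and 3.2 give

$$\|\widehat{\mathbf u}\|_2\le\gamma_n,\qquad\max_i|\mathbf S_i^{\mathrm T}\widehat{\mathbf u}|\le\sqrt s\kappa_n\gamma_n\to0,\qquad\tfrac1n\|S\widehat{\mathbf u}\|_2^2\le\lambda_l\gamma_n^2/f_l . \tag{3.2}$$

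We first check that the indices in $A$ are negligible.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, for all large $n$,*

$$\Pr\Big(\max_j\frac1n\sum_{i\in A}|x_{ij}|>\frac{\lambda_1}{20}\Big)\le e^{-sn\lambda_1^2}.$$

If $\delta$ is merely taken sufficiently small, as in [4], this is a matter of general position. Any $s+1$ rows of $S$ satisfy a fixed relation $\sum a_i\mathbf S_i=\mathbf 0$ with $\sum|a_i|=1$, and their indices can all lie in $A$ only if $|\sum a_i\varepsilon_i|\le\delta$. So for each $n$, $\Pr(|A|>s)\to0$ as $\delta\to0$, while $s$ indices contribute at most $s\kappa_n/n=o(\lambda_1)$. The standard count below covers every $\delta=o(\lambda_1)$.

*Proof of Lemma 3.2.* Round each coordinate of $\widehat{\mathbf u}$ toward zero to a multiple of $1/n$. The result $\mathbf v$ has $\|\mathbf v\|_2\le\gamma_n$ and takes at most $(2n\gamma_n+1)^s\le n^s$ values. Every $i\in A$ satisfies

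$$|\varepsilon_i-\mathbf S_i^{\mathrm T}\mathbf v|\le h:=\delta+s\kappa_n/n,$$

and $h=o(\lambda_1)$ because $1/n\le\lambda_1^2$. For a deterministic $\mathbf v$ with $\|\mathbf v\|_2\le\gamma_n$, these $n$ events are independent, and each has probability at most $2f_uh$. Summing over the possible values of $\mathbf v$ and using $e^t\le1+2t$ on $[0,1]$, we get

$$\mathbb E\exp\Big(\sum_{i\in A}\frac{|x_{ij}|}{\kappa_n}\Big)\le n^s\prod_{i=1}^n\Big(1+4f_uh\frac{|x_{ij}|}{\kappa_n}\Big)\le n^se^{4f_uhn/\kappa_n}.$$

By Markov's inequality, the probability in the lemma is at most $pn^s\exp\{-(\frac1{20}-o(1))\,n\lambda_1/\kappa_n\}$. This suffices, since $\log(pn^s)\le sn\lambda_1^2=o(n\lambda_1/\kappa_n)$. $\square$

*Proof of Theorem 3.1.* For $i\in A$, the two expressions in (2.2) differ by $(g_i-\tau+1)-F_i(\varepsilon_i)\in[-1,1]$. Expanding $F_i$ by Condition 3.1 therefore gives, for every $i$,

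$$|g_i+f_i(0)\mathbf S_i^{\mathrm T}\widehat{\mathbf u}-z_i|\le\mathbf 1\{i\in A\}+c_2(\mathbf S_i^{\mathrm T}\widehat{\mathbf u})^2+f_u\delta .$$

Multiply by $|x_{ij}|/n$ and sum over $i$. Outside the event in Lemma 3.2, (3.1) and (3.2) yield, for large $n$,

$$\big\|\tfrac1nX^{\mathrm T}(\mathbf g+HS\widehat{\mathbf u}-\mathbf z)\big\|_\infty\le\frac{\lambda_1}{20}+\frac{c_2\lambda_l}{f_l}\kappa_n\gamma_n^2+f_u\delta\le\frac{\lambda_1}{12}. \tag{3.3}$$

Markov's inequality and (2.3) with $\mathbf w=\pm3t\mathbf X_j$ give $\Pr(\|\frac1nX^{\mathrm T}\mathbf z\|_\infty>t)\le2pe^{-3nt^2/2}$. Take $t=\lambda_1/\sqrt6$. Since $1/\sqrt6+1/12<1/2$, we obtain

$$\big\|\tfrac1nX^{\mathrm T}(\mathbf g+HS\widehat{\mathbf u})\big\|_\infty\le\lambda_1/2 \tag{3.4}$$

outside an event of probability at most $2pe^{-n\lambda_1^2/4}+e^{-sn\lambda_1^2}\le3e^{-c'n\lambda_1^2}$. Both conclusions follow from (3.4).

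The first $s$ coordinates of (3.4), together with (2.1) at $\mathbf u=\mathbf 0$, give

$$\begin{aligned}\widehat{\mathbf u}^{\mathrm T}\Sigma\widehat{\mathbf u}&\le\tfrac{\lambda_1}2\|\widehat{\mathbf u}\|_1+R(\mathbf 0)-R(\widehat{\mathbf u})\\&\le\big(\tfrac32\sqrt s\lambda_1+2\lambda_2\|\boldsymbol\beta_1^*\|_2\big)\|\widehat{\mathbf u}\|_2\le\frac{3\gamma_n^2}{2C_1}<\lambda_l\gamma_n^2 .\end{aligned} \tag{3.5}$$

So $\widehat{\mathbf u}$ is interior to $B$, and by convexity it is the minimizer over all of $\mathbb R^s$. Thus $\boldsymbol\beta_1^0=\boldsymbol\beta_1^*+\widehat{\mathbf u}$, which proves (2).

The remaining coordinates of (3.4), together with Condition 3.3, give

$$\big\|\tfrac1nQ^{\mathrm T}\mathbf g\big\|_\infty\le\lambda_1/2+\big\|\tfrac1nQ^{\mathrm T}HS\big\|_{2,\infty}\gamma_n<\lambda_1 .$$

This is the optimality condition for $\Phi_\tau(\cdot,\delta)$ at $(\boldsymbol\beta_1^0,\mathbf 0)$ in the last $p-s$ coordinates. In the first $s$ coordinates the condition holds by the definition of $\boldsymbol\beta_1^0$. Hence $\widehat{\boldsymbol\beta}=(\boldsymbol\beta_1^0,\mathbf 0)$, which proves (1). $\square$

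**Remark 3.3.** If also $C_1\ge2/\sqrt{\lambda_lf_l}$, then (2) holds with probability at least $1-n^{-s}$ for large $n$. To see this, let $P$ be the orthogonal projection onto the column space of $S$. Apply (2.3) with $\mathbf w=\sqrt2P\boldsymbol\zeta$ and average over a standard normal vector $\boldsymbol\zeta$ to get $\mathbb E\exp\|P\mathbf z\|_2^2\le3^{s/2}$. So (3.3) and $\|P\mathbf z\|_2^2\le2s\log n$ both hold outside an event of probability at most $e^{-sn\lambda_1^2}+3^{s/2}n^{-2s}\le n^{-s}$. In (3.5), use (3.3) and $\widehat{\mathbf u}^{\mathrm T}S^{\mathrm T}\mathbf z\le\|S\widehat{\mathbf u}\|_2\|P\mathbf z\|_2$ in place of (3.4). This gives

$$\widehat{\mathbf u}^{\mathrm T}\Sigma\widehat{\mathbf u}\le\Big(\sqrt{\tfrac{2\lambda_l}{f_l}}\sqrt{\tfrac{s\log n}{n}}+\tfrac{13}{12}\sqrt s\lambda_1+2\lambda_2\|\boldsymbol\beta_1^*\|_2\Big)\gamma_n<\lambda_l\gamma_n^2,$$

and (2) follows as before.

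## 4 Necessity of the Corrections

This section justifies the changes (b) and (c), and is not needed for the proof above. In both examples $p=n^2$, $H=I$, $\Sigma=I$, $Q^{\mathrm T}HS=0$ and $\kappa_n\le\sqrt2$.

**Example 4.1.** Let $n$ be even, $s=1$, $\beta_1^*=1$, $\tau=3/4$ and $\lambda_1=n^{-1/4}$. Take $S=(1,-1,\dots,1,-1)^{\mathrm T}$, and let every entry of $Q$ be $1$. The errors have a common density, with $F(x)=\frac34+x+x^2$ for $|x|\le\frac18$. We consider two cases:

(i) $\lambda_2=\lambda_1$ and $\delta=8\lambda_1$;

(ii) $\lambda_2=\sqrt{\lambda_1}$ and any $\delta=o(\lambda_1)$.

All printed hypotheses of [4, Theorem 3.2] hold in both cases.

Note that $\psi(x)=\tau-\int_{\tau-1}^\tau\mathbf 1\{x\le t\delta\}\,\mathrm dt$. By Kolmogorov's theorem, the empirical distribution functions of the odd-indexed and of the even-indexed errors are uniformly within $O_P(n^{-1/2})$ of $F$. Hence, uniformly in $|u|\le\frac1{16}$,

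$$\frac1n\sum_iS_i\psi(\varepsilon_i-S_iu)=-u\Big(1+\frac\delta2\Big)+O_P(n^{-1/2}),\qquad\frac1n\sum_i\psi(\varepsilon_i-S_iu)\le-u^2-\frac\delta4+O_P(n^{-1/2}).$$

If (1) and (2) hold, then $u=\widehat\beta_1-1$ tends to zero, and the optimality conditions force

$$-u(1+\delta/2)=\lambda_1+2\lambda_2(1+u)+O_P(n^{-1/2}),\qquad u^2+\delta/4\le\lambda_1+O_P(n^{-1/2}).$$

In case (i) the inequality fails because $\delta/4=2\lambda_1$. In case (ii) the equation gives $u^2=(4+o_P(1))\lambda_1$, and the inequality fails again. So the probability that (1) and (2) hold tends to zero. In particular, neither $o(\lambda_1)$ in (3.1) can be replaced by $O(\lambda_1)$.

**Example 4.2.** Let $n=2m$ with $m$ a power of $2$. Let $\tau=1/2$, and let the errors be uniform on $[-\frac12,\frac12]$. The first $m$ rows of $S$ consist of $s$ distinct columns of a Hadamard matrix, multiplied by $\sqrt2$, and its last $m$ rows vanish. The first $m$ rows of $Q$ vanish, and its other entries equal $\sqrt2$. Assume (3.1).

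If $\widehat{\boldsymbol\beta}_2=\mathbf 0$, optimality requires $\sqrt2\sum_{i>m}\psi(\varepsilon_i)\le n\lambda_1$. On the other hand, $\sum_{i>m}\psi(\varepsilon_i)\ge m/2-N$, where $N=\#\{i>m:\varepsilon_i\le\delta\}$ is binomial with parameters $m$ and $q=\frac12+\delta$. So (1) fails when $N=k:=\lfloor m(\frac12-2\lambda_1)\rfloor$.

The binomial law with parameters $m$ and $k/m$ has its mode at $k$, and so gives $k$ a mass of at least $1/(m+1)$. Changing $k/m$ to $q$ multiplies this mass by $e^{-mD}$, where the Kullback–Leibler divergence $D$ is at most $(k/m-q)^2/(q(1-q))=O(\lambda_1^2)$. Since $\log(m+1)\le n\lambda_1^2$, there is a constant $C$ such that, for large $n$,

$$\Pr(\widehat{\boldsymbol\beta}_2\ne\mathbf 0)\ge e^{-Cn\lambda_1^2}.$$

Thus the exponent in Theorem 3.1 has the best possible order. For this design, a failure probability $O(n^{-cs})$ requires $s\log n=O(n\lambda_1^2)$. The choice $s=\lceil\log n\rceil$, $\boldsymbol\beta_1^*=(1,\dots,1)^{\mathrm T}$ and $\lambda_1=\lambda_2=3\sqrt{(1+c)(\log p)/n}$ satisfies all the printed hypotheses and violates this requirement, however small $\delta$ is.

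## 5 Concluding Remarks

We have derived the oracle property of SQEN from the identity $\mathbb E[\mathbf V\mid\mathbf z]=\mathbf z$ and a count of the residuals on the quadratic part of the loss. The only probabilistic inequalities in the proof are those of Jensen and Markov and the union bound. No separate consistency theorem is needed, because (3.4) treats the signal and the noise coordinates together. The extra growth condition on $s$ in [4] came from the uniform bound on the score process and disappears with it. Proposition 2.1 uses only the convexity of the penalty and the uniqueness of the minimizer, so it may also be useful for other convex penalties.
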